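# The Price of Instance Optimality in Non-Stationary Delayed Bandits with Intermediate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Vernade, György and Mann (2020), each of $K$ actions produces one of $S$ signals, and the signal produces a delayed reward. The action-to-signal probabilities change $\Gamma$ times, while the signal-to-reward map stays fixed. They asked for a gap-dependent asymptotic lower bound and for strategies that attain it. We give the bound, for announced change points, and show that it is exact on each instance. We then prove that no algorithm comes within a universal constant of it on all instances, and we determine the factor that must be lost. This factor is $\Theta(S^{1/3})$ when $S\lesssim K\Gamma$. For larger $S$ it passes through a sequence of power laws with Fibonacci exponents. With many signals and changes it becomes $\Theta((K\Gamma)^{1/\varphi^2})$, where $\varphi$ is the golden ratio. Our bounds match up to universal constants, except in one corner where they match up to $O(\sqrt{\log\log K})$.

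## 1. Introduction

A recommender system learns quickly whether a user downloaded a book, and much later whether the user read it. Tastes change, but the value of a download may be stable. Vernade et al. (2020), building on Mann et al. (2019), modelled this as the *non-stationary delayed (NSD) bandit with intermediate observations*. In their model, what the learner finds out about a signal survives every change of the environment.

They proved worst-case and gap-dependent upper bounds for a sliding-window algorithm. Their lower bound covers only learners that ignore the signals. Esposito et al. (2023) later obtained nearly matching worst-case bounds against the best fixed action. Neither work says what is achievable on a given instance. Vernade et al. posed this as a problem: find a lower bound in the style of Graves and Lai (1997), and find optimal strategies.

In many stationary models, a single algorithm attains the Graves–Lai bound on essentially every instance (Combes et al., 2017; Lattimore and Szepesvári, 2017). We show that this fails by a polynomial factor for NSD bandits. Information about a signal lasts, but the chance to acquire it cheaply does not. A nearly optimal action today may reveal signals that will be expensive to reach after the next change. The learner must decide how much of this information to collect before it knows whether it will be needed.

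We reduce this decision to a deterministic online covering game and solve the game. The lower bound uses nested sets of signals whose branching numbers have Fibonacci exponents. The matching algorithm enforces a ladder of moment conditions, each of which makes the next one cheap.

Section 2 defines the problem and Section 3 the algorithms. Section 4 states the results, and Sections 5 and 6 discuss related work and open questions. The proofs are in the appendices.

## 2. Setting

**Notation.** The Fibonacci numbers are $F_{-1}=1$, $F_0=0$, $F_{k+1}=F_k+F_{k-1}$, and $\varphi=(1+\sqrt5)/2$. We write KL for relative entropy and kl for its Bernoulli version. Operations on vectors are coordinatewise. A fraction with numerator zero is zero, and $0\cdot\infty=0$. The letters $c,C$ denote positive universal constants.

**Learning scenario.** There are $K\ge2$ actions, $S\ge2$ signals and $\Gamma\ge1$ changes. The $T$ rounds are divided into segments $j=0,\dots,\Gamma$ of equal length, up to rounding. In segment $j$, action $a$ immediately produces a signal $s\sim p_{j,a}$. A Bernoulli reward with mean $\theta_s\in[0,1]$ is revealed $D$ rounds later.

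The instance $M=(\theta,(p_{j,a}))$ is unknown, and $K,S,\Gamma,D,T$ are known. We let $T\to\infty$ with everything else fixed. The joint law of the signal and the reward is denoted by $\nu_{j,a}$.

**Change points.** Logarithmic regret is impossible if hidden changes can leave the played action untouched (Garivier and Moulines, 2011). A Graves–Lai theory therefore needs changes that can be noticed. We assume that they are announced, as they are for the oracle baselines of Vernade et al. Remark 1 treats hidden changes that affect every action.

**Regret and consistency.** Let $\rho_{j,a}=p_{j,a}^\top\theta$ and $\Delta_{j,a}=\max_{a'}\rho_{j,a'}-\rho_{j,a}$. If $T_{j,a}$ counts the plays of $a$ in segment $j$, the expected dynamic regret is
$$\mathcal R_T(M)=\sum_{j,a}\Delta_{j,a}\,\mathbb E_M[T_{j,a}].$$
An algorithm is *consistent* if $\mathcal R_T(M)\le T^{o(1)}$ for every $M$.

An instance is *regular* if each segment has a unique optimal action $a_j^*$. For such an instance, put $I_j=\{(j,a):a\ne a_j^*\}$ and $I_{\le j}=I_0\cup\dots\cup I_j$. The number of suboptimal pairs is
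$$N=(K-1)(\Gamma+1).$$

**The Graves–Lai constant.** Let $M$ be regular. An instance $M'$ is *confusing at $j$* if:

- $\nu'_{k,a_k^*}=\nu_{k,a_k^*}$ for all $k\le j$;
- $\mathrm{KL}(\nu_i,\nu_i')<\infty$ for all $i\in I_{\le j}$;
- $a_j^*$ is not optimal in segment $j$ of $M'$.

An allocation $n\in[0,\infty)^N$ is *feasible* if
$$\sum_{i\in I_{\le j}}n_i\,\mathrm{KL}(\nu_i,\nu_i')\ge1\qquad\text{for every $j$ and every $M'$ confusing at $j$.}\tag{1}$$
Let $c^*(M)$ be the infimum of $\sum_in_i\Delta_i$ over feasible allocations.

**Competitive ratio.** A consistent algorithm is *$\alpha$-competitive* if there is a finite $\beta$, independent of $M$, such that
$$\limsup_{T\to\infty}\frac{\mathcal R_T(M)}{\log T}\le\alpha\,c^*(M)+\beta\qquad\text{for every regular }M.$$
Let $\alpha^*(K,S,\Gamma)$ be the infimum of the achievable $\alpha$. The additive constant is customary in competitive analysis. It cannot depend on the gaps, and allowing it strengthens a lower bound. An asymptotically optimal strategy would have $\alpha=1$ and $\beta=0$.

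## 3. Algorithms

**A covering game.** Vectors $v_i\in[0,\infty)^S$ arrive in batches $I_0,\dots,I_\Gamma$ of size $K-1$. When batch $j$ arrives, the player buys an amount $y_i\ge0$ of each vector in it, at cost $y_i$. Earlier vectors can no longer be bought. The purchases form a *cover* if
$$\sum_s\frac{v_i(s)^2}{m_j(s)}\le1\quad\text{for all $j$ and }i\in I_j,\qquad\text{where }m_j=\sum_{k\in I_{\le j}}y_kv_k .$$
Let $Q_j$ be the least cost of covering batches $0,\dots,j$ in hindsight, and let $Q=Q_\Gamma$. The numbers $Q_j$ are nondecreasing, and $Q_j$ is known once batch $j$ has arrived.

A regular instance defines such a game. Let $O_j$ be the set of signals that have positive probability under $p_{k,a_k^*}$ for some $k\le j$. These signals can be learned without regret. With $\sigma_s^2=\theta_s(1-\theta_s)$, define for $i\in I_j$
$$v_i(s)=\frac{p_i(s)\sigma_s^2}{\Delta_i}\,\mathbf 1\{s\notin O_j\},\qquad V_i=\mathrm{Var}_{s\sim p_i}(\theta_s).\tag{2}$$

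**The ladder rule.** A ladder of height $h$ is a sequence $(\gamma_l,d_l)_{l=0}^h$ with
$$\gamma_l=\frac{1+\gamma_{l-1}}{2+\gamma_{l-1}},\qquad d_l=(1-\gamma_l)d_{l-1}.$$
We use two ladders.

- **Ladder A** starts at $(0,\frac12)$ and has any height $h\ge1$. Here $\gamma_l=F_{2l}/F_{2l+1}$ and $d_l=1/(2F_{2l+1})$.
- **Ladder B** starts at $(1,0)$ and has height $h=\Gamma$. Here $\gamma_l=F_{2l+1}/F_{2l+2}$ and $d_l=0$.

Put $\omega_l=1-\gamma_l-2d_l\ge0$ and $\eta_l=2^{h-l}$. The rule keeps a virtual account $\mu=\sum_iu_iv_i$, where the virtual purchases $u_i$ start at zero. A vector $v_i$ of batch $j$ *satisfies level $l$* if
$$\sum_s\frac{v_i(s)^{1+\gamma_l}}{\mu(s)^{\gamma_l+d_l}}\le\eta_l\,S^{d_l}Q_j^{\omega_l}.\tag{3}$$
A *balanced purchase* at level $l$ increases the $u_i$, $i\in I_j$, so that (3) holds for the whole batch, with equality for each $i$ whose $u_i$ was increased. One always exists (Appendix C).

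If $Q_j=0$, the rule buys nothing in batch $j$. Otherwise it proceeds as follows.

- With ladder A, it makes balanced purchases at levels $0,1,\dots,h$, in this order.
- With ladder B, it makes a cheapest virtual purchase after which the batch satisfies level $j$. It then makes balanced purchases at levels $j+1,\dots,h$.

Its real purchases are
$$y_i=r\,(u_i+Q_j/N),\qquad r=\big(S^{d_h}N^{\omega_h}\big)^{1/(1-d_h)}.\tag{4}$$

**The bandit algorithm.** Let $L=\log T$ and $H=\lceil L^2\rceil$. To *wait* is to play arbitrarily until the rewards of the preceding step have arrived. To *fall back* is to play each action $H$ times, wait, and play the empirically best action for the rest of the segment. On every instance, falling back costs $O(L^2)$ expected regret, by Hoeffding's inequality. Define the confidence width
$$w(p,\theta,n,m)=2\sqrt{\frac{\mathrm{Var}_p(\theta)}{n}}+2\sqrt{\sum_s\frac{p(s)^2\theta_s(1-\theta_s)}{m(s)}}+\frac4n .$$

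**Algorithm 1** (run in each segment).

1. *Estimate.* Play each action $\lceil\sqrt L\rceil$ times and wait. From these samples compute empirical values $\tilde p_a$, $\tilde\theta$ and $\tilde\rho_a=\tilde p_a^\top\tilde\theta$. Let $\hat a$ maximize $\tilde\rho_a$, and let $\tilde\Delta_a=\max\{\tilde\rho_{\hat a}-\tilde\rho_a,1/L\}$. For $a\neq\hat a$, compute $\tilde v_a$ and $\tilde V_a$ from (2). In place of $O_j$, use the union of the supports of $\tilde p_{\hat a}$ over this and earlier segments.
2. *Explore.* Give the batch $(\tilde v_a)$ to the ladder rule and receive $(y_a)$. Play $\hat a$ exactly $t_{\hat a}=H$ times, and play each other action
$$t_a=\min\Big\{H,\ \big\lceil64L\,(y_a+\tilde V_a/\tilde\Delta_a+1)/\tilde\Delta_a\big\rceil\Big\}$$
times. Wait.
3. *Test.* Compute $\hat p_a$ from step 2 of this segment. Compute signal counts $Z(s)$ and reward means $\hat\theta_s$ from step 2 of all segments so far. Put $\hat\rho_a=\hat p_a^\top\hat\theta$ and $w_a=w\big(\hat p_a,\hat\theta,\frac{t_a}{2L},\frac{Z}{2L}\big)$. If $\hat\rho_{\hat a}-w_{\hat a}\ge\hat\rho_a+w_a$ for all $a\ne\hat a$, play $\hat a$ for the rest of the segment. Otherwise fall back.

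The empirical mean of an unseen signal is set to zero. The scheme of estimating, planning and falling back follows Lattimore and Szepesvári (2017). The new part is the plan.

## 4. Analysis

### 4.1 Warm-up: a single instance

We first show that $c^*(M)$ is the right benchmark.

**Theorem 1.** *Let $M$ be regular. Every consistent algorithm satisfies $\liminf_T\mathcal R_T(M)/\log T\ge c^*(M)$. Some consistent algorithm, depending on $M$, satisfies $\mathcal R_T(M)/\log T\to c^*(M)$.*

The proof, in Appendix B, adapts standard change-of-measure and testing arguments. The next result, proved in Appendix A, connects the benchmark to the covering game.

**Proposition 1.** *Let $M$ be regular, with the vectors (2), and let $W=\sum_iV_i/\Delta_i$.*

*(a) If $n$ is feasible, then $y_i=8n_i\Delta_i+4$ is a cover and $y_i\ge V_i/\Delta_i$. Hence $\max\{Q,W\}\le8c^*(M)+4N$.*

*(b) $c^*(M)\le25(Q+W+N)$.*

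### 4.2 Main results for NSD bandits

Define
$$r_h(N,S)=\big(S\,N^{2F_{2h-1}-2}\big)^{1/(2F_{2h+1}-1)},\qquad e_h=\frac{F_{2h}}{F_{2h+2}},$$
$$\Lambda=\Lambda(N,S,\Gamma)=\min\big\{r_1(N,S),\dots,r_\Gamma(N,S),\ N^{e_\Gamma}\big\}.$$
The factor $r$ in (4) equals $r_h(N,S)$ for ladder A and $N^{e_\Gamma}$ for ladder B.

**Theorem 2 (lower bound).** *If $S\le N$ or $\Gamma\ge3\log\log K$, then*
$$\alpha^*(K,S,\Gamma)\ge c\,\Lambda .$$
*For all parameters, $\alpha^*(K,S,\Gamma)\ge c\,\Lambda/\sqrt\Gamma$.*

**Theorem 3 (upper bound).** *Run Algorithm 1 with a ladder for which $r=\Lambda$. It is consistent, and for every regular $M$,*
$$\limsup_{T\to\infty}\frac{\mathcal R_T(M)}{\log T}\le C\Lambda\,\big(c^*(M)+N\big).$$
*In particular, $\alpha^*(K,S,\Gamma)\le C\Lambda$.*

For $\Gamma\ge3$, the first and last regimes are as follows.

| Number of signals | $\Lambda$ |
|---|---|
| $S\le N$ | $S^{1/3}$ |
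| $N\le S\le N^{11/8}$ | $(SN^2)^{1/9}$ |
| $N^{11/8}\le S\le N^{32/21}$ | $(SN^8)^{1/25}$ |
| $\vdots$ | $\vdots$ |
| $S\ge N^{\varphi}$ | $N^{e_\Gamma}$ |

The exponents $e_\Gamma=\frac13,\frac38,\frac8{21},\dots$ increase geometrically fast to $1/\varphi^2\approx0.382$. For example, with two actions and at least $(\Gamma+1)^\varphi$ signals, $\alpha^*=\Theta(\Gamma^{1/\varphi^2})$.

**The idea of the lower bound.** Let $S=b^3$, and first present a uniform vector of mass one. Covering it costs 1. The adversary may stop here, or it may present one vector of mass $1/b$ on each signal. In hindsight, buying $b$ units of the first vector covers everything.

A player who buys more than $b/2$ units loses a factor $b/2$ if the adversary stops. Any other player pays at least $b^2/2$ if the adversary continues. So the ratio is at least $S^{1/3}/2$. Appendix E repeats this dilemma along a tree, where the player also does not know which branch will matter.

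**The idea of the upper bound.** Theorem 3 is proved in Appendix D from the following deterministic result, which is proved in Appendix C.

**Proposition 2.** *With either ladder, the purchases (4) form a cover of cost at most $39\,rQ$.*

Hölder's inequality lets us charge the purchases at level $l$ to the moment controlled at level $l-1$. This requires $\gamma_l=(1+\gamma_{l-1})/(2+\gamma_{l-1})$. The two ladders approach the fixed point $1/\varphi$ of this map from opposite sides.

**Remark 1 (hidden changes).** Suppose instead that the change points are hidden and that every segment has length at least $T/(2\Gamma+2)$. Fix $\zeta\in(0,\frac12]$. Restrict to instances in which every change moves the transition vector of every action by at least $\zeta$ in the maximum norm. For $S\ge4$, Theorems 2 and 3 still hold with the same $c^*$, and with an extra term $C\Gamma/\zeta^2$ in the regret bound of Theorem 3. Appendix F gives the proof.

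### 4.3 Discussion

Buying $y_i=\|v_i\|_1$ always gives a cover. Proposition 1(b) and the law of total variance then yield
$$c^*(M)\le25\sum_i\Big(\frac{\rho_i(1-\rho_i)}{\Delta_i}+1\Big).$$
This bound involves neither $S$ nor the smallest signal probability, both of which appear in Theorem 3 of Vernade et al. Many signals therefore do no harm on any one instance. They do limit how much of their benefit one algorithm can obtain across instances.

Vernade et al. identify $\Gamma>S$ as the regime where signals reduce the cost of delay. Throughout that regime the price of instance optimality is $\Theta(S^{1/3})$, even with two actions. The obstruction does not come from the delay, since Theorem 2 holds for $D=0$.

## 5. Other Related Work

For a single batch, our covering constraints have the form of the Graves–Lai program for Gaussian combinatorial semi-bandits (Cuvelier et al., 2021). Hao et al. (2020) attain the Graves–Lai bound when action sets are drawn independently in each round. There every action set recurs, so no opportunity expires.

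Bandits whose actions are distributions over outcomes are also studied as mediator feedback, with worst-case bounds by Eldowa et al. (2024). Prevost et al. (2026) give problem-dependent bounds for transfer from data collected by other policies. In our problem, the learner chooses the earlier data and pays for it.

Our game resembles online covering (Buchbinder and Naor, 2009), but its constraints are nonlinear and a variable can be raised only on arrival. The detector in Appendix F is a window test in the style of Cao et al. (2019).

## 6. Conclusions

The Graves–Lai bound for NSD bandits is exact on each instance, but in general no single strategy attains it. The loss is governed by $\Lambda(N,S,\Gamma)$.

A factor of order $\sqrt\Gamma$ separates our bounds when both $S>N$ and $\Gamma<3\log\log K$. Our results are asymptotic, so the fixed delay affects only lower-order terms. We have not optimized the constants or the additive term in Theorem 3, and we do not claim that balanced purchases can be computed efficiently. An efficient algorithm with a finite-time guarantee remains open.

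## A. Proof of Proposition 1

We use the chain rule
$$\mathrm{KL}(\nu_i,\nu_i')=\mathrm{KL}(p_i,p_i')+\sum_sp_i(s)\,\mathrm{kl}(\theta_s,\theta_s').$$

**Lemma 1.** *Suppose that $n>0$, $m\ge np$, $n\,\mathrm{KL}(p,p')\le1$ and $\sum_sm(s)\,\mathrm{kl}(\theta_s,\theta_s')\le1$. Then $|p'^\top\theta'-p^\top\theta|\le w(p,\theta,n,m)$.*

*Proof.* Write $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$, and recall that $\|\sqrt{p'}-\sqrt p\|_2^2\le\mathrm{KL}(p,p')$. For $f$ with values in $[0,1]$, centering $f$ and applying Cauchy–Schwarz gives
$$|(p'-p)^\top f|\le2\sqrt{\mathrm{Var}_p(f)\,\mathrm{KL}(p,p')}+\mathrm{KL}(p,p').\tag{5}$$

Put $k_s=\mathrm{kl}(\theta_s,\theta_s')$, so that $\sum_sp(s)k_s\le1/n$. By Pinsker's inequality, $\sqrt{\mathrm{Var}_p(\theta')}\le\sqrt{\mathrm{Var}_p(\theta)}+1/\sqrt{2n}$. Hence (5) gives
$$|(p'-p)^\top\theta'|\le2\sqrt{\mathrm{Var}_p(\theta)/n}+(1+\sqrt2)/n.$$

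For Bernoulli laws, (5) reads $|\theta_s'-\theta_s|\le2\sigma_s\sqrt{k_s}+k_s$. By Cauchy–Schwarz,
$$|p^\top(\theta'-\theta)|\le2\Big(\sum_sp(s)^2\sigma_s^2/m(s)\Big)^{1/2}+1/n .$$
Adding the two bounds proves the lemma. ∎

**Part (a).** Fix $i\in I_j$, and suppose that $G=\sum_sv_i(s)^2/m_j(s)>1$. Keep all transitions and set
$$\theta_s'=\theta_s+\frac{2\sigma_s^2v_i(s)}{G\,m_j(s)}.$$
This leaves $O_j$ untouched and raises $\rho_i$ by $2\Delta_i$. Since $m_j\ge4v_i$, the increment is at most $\sigma_s^2/2$. So the new instance is confusing at $j$, and
$$\mathrm{kl}(\theta_s,\theta_s')\le\frac{(\theta_s'-\theta_s)^2}{\theta_s'(1-\theta_s')}\le\frac{8\sigma_s^2v_i(s)^2}{G^2m_j(s)^2}.$$
For $s\notin O_j$ we have $8\sigma_s^2\sum_{k\in I_{\le j}}n_kp_k(s)\le m_j(s)$. The left side of (1) is thus at most $1/G<1$, a contradiction. So $y$ is a cover.

The inequality $y_i\ge V_i/\Delta_i$ is trivial if $V_i\le4\Delta_i$. Otherwise let $\lambda=2\Delta_i/V_i<\frac12$, and change only $p_i$, to $p_i'(s)=p_i(s)(1+\lambda(\theta_s-\rho_i))$. This raises $\rho_i$ by $2\Delta_i$, and
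$$\mathrm{KL}(p_i,p_i')\le\sum_s\frac{(p_i(s)-p_i'(s))^2}{p_i'(s)}\le2\lambda^2V_i=\frac{8\Delta_i^2}{V_i}.$$
Now (1) gives $8n_i\Delta_i\ge V_i/\Delta_i$.

**Part (b).** Let $y$ be a cheapest cover, and let $n_i=25(y_i+V_i/\Delta_i+1)/\Delta_i$. Suppose that some $M'$ confusing at $j$ violates (1).

Apply Lemma 1 to each $i\in I_j$, with $m(s)=\sum_{k\in I_{\le j}}n_kp_k(s)$ outside $O_j$. On $O_j$ we have $\theta'=\theta$, so there we may let $m(s)\to\infty$. Since $\sigma_s^2m(s)\ge25m_j(s)$ outside $O_j$, we obtain
$$\rho_i'-\rho_i\le\big(\tfrac25+\tfrac25+\tfrac4{25}\big)\Delta_i<\Delta_i .$$
Then $a_j^*$ is optimal in segment $j$ of $M'$, a contradiction. So $n$ is feasible, and its cost is $25(Q+W+N)$. ∎

## B. Proof of Theorem 1

**Step 1: Lower bound.** Let $M'$ be confusing at $j$. Let $A$ be the event that $a_j^*$ is played in at least half of segment $j$. Consistency gives $\mathbb P_M(A^c)+\mathbb P_{M'}(A)\le T^{-1+o(1)}$.

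The Bretagnolle–Huber inequality states that $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Apply it to the laws of the actions, signals and rewards generated up to the end of segment $j$. By the divergence decomposition (Lattimore and Szepesvári, 2020, Chapters 14–15),
$$\sum_{i\in I_{\le j}}\mathbb E_M[T_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge(1-o(1))L.$$
Hence *every finite limit point of $(\mathbb E_M[T_i]/L)_i$ is feasible*. This proves the first claim.

**Step 2: An algorithm tailored to $M$.** The feasible set is closed and nonempty and the gaps are positive, so an optimal allocation $n$ exists. In segment $j$, play $a_j^*$ exactly $H$ times and each $i\in I_j$ exactly $\lceil n_iL+\sqrt L\rceil$ times, and wait.

Test whether each of the $K$ empirical laws is within $L^{-1/8}$ of the corresponding $\nu_{j,a}$ in the maximum norm. If so, play $a_j^*$ for the rest of the segment. Otherwise fall back in this and all later segments.

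Under $M$, a test fails with probability $e^{-\Omega(L^{1/4})}=o(L^{-2})$. So the regret is $(c^*(M)+o(1))L$.

**Step 3: Consistency.** Let $M'$ be any instance in which $a_j^*$ is suboptimal in segment $j$. It suffices to show that the tests of segments $0,\dots,j$ all pass with probability at most $T^{-1+o(1)}$.

If $\mathrm{KL}(\nu_i,\nu_i')=\infty$ for some $i\in I_{\le j}$, then for large $T$ passing requires an outcome that is impossible under $M'$.

Otherwise we use the method of types (Cover and Thomas, 2006, Chapter 11). A sample of size $t$ from $\nu'$ has empirical law $q$ with probability at most $e^{-t\,\mathrm{KL}(q,\nu')}$, and the number of possible $q$ is polynomial in $t$. If $\nu'_{k,a_k^*}\ne\nu_{k,a_k^*}$ for some $k\le j$, the passing probability is $e^{-\Omega(L^2)}$. If not, $M'$ is confusing at $j$. By independence of the samples, lower semicontinuity of KL and (1), the passing probability is at most
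$$L^{O(1)}\exp\Big(-L\sum_{i\in I_{\le j}}n_i\big(\mathrm{KL}(\nu_i,\nu_i')-o(1)\big)\Big)\le T^{-1+o(1)}.\qquad∎$$

## C. Proof of Proposition 2

We omit the argument $s$ inside sums over signals.

**Step 1: Two preliminary facts.** First,
$$\|v_i\|_1\le Q_j\qquad\text{for all }i\in I_{\le j}.\tag{6}$$
Indeed, take a vector $v_i$ of largest mass and a cheapest cover of batches $0,\dots,j$. By Cauchy–Schwarz, $\|v_i\|_1^2\le\|m_j\|_1\le Q_j\|v_i\|_1$. In particular, batches with $Q_j=0$ contain only zero vectors, and we ignore them.

Second, balanced purchases exist. Let $g_i(x)\in[0,\infty]$ be the left side of (3) after additional purchases $x$, and let $\tau>0$ be the right side. The function $g_i$ is continuous as a map into $[0,\infty]$. For $R$ large enough, $g_i(x)<\tau$ whenever $x_i=R$. By Brouwer's theorem, the map
$$x\mapsto\big(\min\{R,\max\{0,x_i+g_i(x)-\tau\}\}\big)_{i\in I_j}$$
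has a fixed point in $[0,R]^{I_j}$. There $g_i\le\tau$, with equality if $x_i>0$.

**Step 2: The output is a cover.** Write $(\gamma,d,\omega)=(\gamma_h,d_h,\omega_h)$. Fix $i\in I_j$, and let $G=\sum_sv_i^2/m_j$. At the end of batch $j$ we have $m_j\ge r\mu$ and $m_j\ge rQ_jv_i/N$, so $G$ is finite. Since
$$\frac{v_i^2}{m_j}=\frac{v_i^{1+\gamma}}{m_j^{\gamma+d}}\Big(\frac{v_i^2}{m_j}\Big)^{d}\Big(\frac{v_i}{m_j}\Big)^{\omega},$$
level $h$ gives
$$G\le r^{-\gamma-d}S^dQ_j^\omega\cdot G^d\cdot\Big(\frac N{rQ_j}\Big)^\omega=G^d.$$
As $d<1$, we conclude that $G\le1$.

**Step 3: A consequence of equality in (3).** Fix $l\ge1$, and from now on write
$$\kappa=1+\gamma_{l-1}\in[1,2],\qquad d=d_{l-1},\qquad q=\gamma_{l-1}+d_{l-1}\ge\tfrac12.$$
Then $1-\gamma_l=1/(\kappa+1)$. Let $m^*$ satisfy $\sum_sv_i^2/m^*\le1$. On the support of $v_i$,
$$\frac{v_i^{1+\gamma_l}}{\mu^{\gamma_l+d_l}}=\Big(\frac{v_i^2}{m^*}\Big)^{\gamma_l}\Big(\frac{v_i\,(m^*)^\kappa}{\mu^{q+1}}\Big)^{1-\gamma_l}.$$
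If $i\in I_j$ satisfies level $l$ with equality, Hölder's inequality therefore gives
$$\sum_s\frac{v_i\,(m^*)^\kappa}{\mu^{q+1}}\ge\big(\eta_lS^{d_l}Q_j^{\omega_l}\big)^{\kappa+1}\ge\eta_l^2S^dQ_j^{1-2d}.\tag{7}$$

**Step 4: Balanced purchases at levels $l\ge1$.** These occur in all batches for ladder A, and in batches $j<l$ for ladder B. In either case the batch already satisfies level $l-1$. Let $U_j$ be the cost of the level-$l$ purchase in batch $j$. Let $\mu_j$ be the account just after it, with $\mu_{-1}=0$.

Fix one of these batches, $J$. Let $y^*$ be a cheapest cover of batches $0,\dots,J$, with partial sums $m_j^*$. Multiply (7), for $m^*=m_j^*$, by the amounts bought, and sum:
$$\eta_l^2S^d\sum_{j\le J}U_jQ_j^{1-2d}\le\sum_{j\le J}\sum_s\frac{(\mu_j-\mu_{j-1})(m_j^*)^\kappa}{\mu_j^{q+1}}.\tag{8}$$
Jensen's inequality gives $(m_j^*)^\kappa\le Q_J^{\kappa-1}\sum_{i\in I_{\le j}}y_i^*v_i^\kappa$. Also, in each coordinate where $\mu_k>0$,
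$$\sum_{j\ge k}\frac{\mu_j-\mu_{j-1}}{\mu_j^{q+1}}\le\mu_k^{-q}+\int_{\mu_k}^\infty\frac{dx}{x^{q+1}}\le3\mu_k^{-q}.$$
Exchange the sums and use level $l-1$. The right side of (8) is then at most
$$3Q_J^{\kappa-1}\sum_{k\le J}\sum_{i\in I_k}y_i^*\sum_s\frac{v_i^\kappa}{\mu_k^q}\le3\eta_{l-1}S^dQ_J^{\kappa+\omega_{l-1}}=6\eta_lS^dQ_J^{2-2d}.$$
Since $Q_j\le Q_J$, it follows that $\sum_{j\le J}U_jQ_j\le6Q_J^2/\eta_l$. This holds for each $J$, so
$$\sum_jU_j=\int_0^\infty\frac1{x^2}\sum_{j:\,Q_j\le x}U_jQ_j\,dx\le\frac6{\eta_l}\int_0^\infty\frac{\min\{x,Q\}^2}{x^2}\,dx=\frac{12Q}{\eta_l}.$$
Summed over $l\ge1$, these purchases cost at most $24Q$.

**Step 5: Level 0 of ladder A.** Here (3) reads $\sum_sv_i/\sqrt\mu\le2^h\sqrt S$. Let $U$ be the total cost at this level. Let $\mu_j^0$ be the part of the account bought at this level up to batch $j$. By the equality condition, Cauchy–Schwarz and (6),
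$$2^h\sqrt S\,U\le\sum_j\sum_s\frac{\mu_j^0-\mu_{j-1}^0}{\sqrt{\mu_j^0}}\le2\sum_s\sqrt{\mu_\Gamma^0}\le2\sqrt{SUQ}.$$
Hence $U\le Q$.

**Step 6: The first purchase in each batch for ladder B.** We exhibit a purchase of cost at most $7Q/\eta_j$ after which batch $j$ satisfies level $j$. Let $y^*$ be a cheapest cover of batches $0,\dots,j$. Buy $y_i^*/\eta_j$ of each $i\in I_j$. This suffices for $j=0$.

For $j\ge1$, add a balanced purchase at level $l=j$, of cost $U$, and let $\mu$ be the resulting account. The vector $\delta=m_j^*-m_{j-1}^*$ satisfies $\delta\le\eta_j\mu$, and $\|\delta\|_1\le Q_j^2$ by (6). All earlier batches satisfy level $j-1$. Here $d=0$ and $q=\kappa-1\le1$, so (7) and Jensen's inequality give
$$\eta_j^2Q_jU\le\sum_s\frac{(m_j^*)^\kappa}{\mu^q}\le2\sum_s\frac{(m_{j-1}^*)^\kappa+\delta^\kappa}{\mu^q}\le2(\eta_{j-1}+\eta_j)Q_j^2=6\eta_jQ_j^2.$$
Thus $U\le6Q/\eta_j$, as required. Over all batches, the first purchases cost at most $14Q$.

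For either ladder, $\sum_iu_i\le38Q$. By (4), $\sum_iy_i\le39rQ$. ∎

## D. Proof of Theorem 3

**Step 1: Consistency.** We may regard the signals of step 2 as read from one i.i.d. sequence for each pair $(j,a)$, and its rewards as read from one i.i.d. sequence for each signal. Consider the inequalities
$$t_a\,\mathrm{KL}(\hat p_a,p_{j,a})\le2L,\qquad\sum_sZ(s)\,\mathrm{kl}(\hat\theta_s,\theta_s)\le2L.$$
All counts are at most $K(\Gamma+1)H$. For fixed counts, the method of types shows that each inequality fails with probability at most $L^{O(1)}T^{-2}$. There are $L^{O(1)}$ possible count vectors. So, with probability $1-o(1/T)$, the inequalities hold at every test.

Since $Z\ge t_a\hat p_a$, Lemma 1 then gives $|\hat\rho_a-\rho_{j,a}|\le w_a$ for all $a$. An action that passes the test is therefore optimal. The regret is $O(L^2)$ on every instance.

**Step 2: A typical event.** Let $M$ be regular. Each action in each segment yields two samples of (signal, reward) pairs, one in step 1 and one in step 2. Let $E$ be the event that, in every such sample, every outcome has empirical frequency within a factor $1\pm L^{-1/8}$ of its probability.

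Each sample size is at least $\sqrt L$ and is fixed before the sample is drawn. By Hoeffding's inequality, $\mathbb P(E^c)\le e^{-\Omega(L^{1/4})}$. Together with Step 1, this shows that $E^c$ contributes $o(1)$ to the regret.

On $E$, for large $T$, we have $\hat a=a_j^*$ in every segment, and the sets $O_j$ are identified correctly. Moreover,
$$\tilde\Delta_i=\Delta_i+o(1),\qquad\tilde V_i=V_i+o(1),\qquad\tilde v_i=(1+o(1))v_i$$
uniformly on $E$, the last relation holding coordinatewise. If all coordinates change by a factor at most $\lambda$ in either direction, multiplying a cover by $\lambda^3$ keeps it a cover. Proposition 2 thus gives $\sum_iy_i\le39\Lambda Q+o(1)$. In particular, the cap $H$ is inactive for suboptimal actions.

**Step 3: The tests pass on $E$.** Fix $i\in I_j$. We have
$$\frac{t_i}{2L}\ge(32-o(1))\Big(\frac{V_i}{\Delta_i^2}+\frac1{\Delta_i}\Big).$$
For $s\in O_j$ we have $Z(s)=\Omega(L^2)$. For $s\notin O_j$,
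$$\frac{\sigma_s^2Z(s)}{2L}\ge(32-o(1))\sum_{k\in I_{\le j}}y_k\tilde v_k(s).$$
Since $y$ covers the vectors $\tilde v$,
$$w_i\le\Big(\frac4{\sqrt{32}}+\frac4{32}+o(1)\Big)\Delta_i<0.9\,\Delta_i.$$
Also $w_{\hat a}=O(L^{-1/2})$ and $\hat\rho_a=\rho_{j,a}+o(1)$. So every test passes for large $T$.

**Step 4: The regret.** Step 1 of the algorithm and the waiting cost $o(L)$. Hence
$$\limsup_T\mathcal R_T(M)/L\le64\,(39\Lambda Q+W+N).$$
Proposition 1(a) completes the proof. ∎

## E. Proof of Theorem 2

**Step 1: A tree of signals.** Fix an integer $h\ge1$ and reals $b,z\ge1$. For $k\ge0$, put
$$\xi_k=b^{-F_{2k+1}}z^{-F_{2k-1}},\qquad x_k=\frac{\xi_k}{\xi_{k+1}}=b^{F_{2k+2}}z^{F_{2k}},\qquad\lambda_k=2^k\xi_k.$$
For $k\ge1$, the Fibonacci recursion gives
$$x_k\xi_k^2=\xi_{k-1},\qquad\xi_k^2/\xi_{k+1}=x_{k-1},\qquad x_{k-1}^2\le x_k.\tag{9}$$

Build a tree of depth $h$ in which each node of depth $k-1$ has $B_k$ children. Take $B_1=\lfloor x_1/z\rfloor=\lfloor b^3\rfloor$ and $B_k=\lfloor x_k\rfloor$ for $k\ge2$, and set $B_0=1$. The leaves are signals, and their number is at most
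$$X=x_1\cdots x_h/z=b^{F_{2h+3}-2}z^{F_{2h+1}-2}.$$
The vector of a node of depth $k$ has mass $\lambda_k$, spread uniformly over the leaves below it.

A *sequence of depth $k$* follows a path from the root. It presents the root, then all children of the root, then all children of one of these, and so on down to depth $k$. Siblings appear in a fixed order. Each depth starts in a new batch, and all unused places hold zero vectors. These sequences fit into the game if
$$X\le S-3\qquad\text{and}\qquad\sum_{k=1}^h\Big\lceil\frac{B_k}{K-1}\Big\rceil\le\Gamma.\tag{10}$$
The three spare signals are used in Step 3.

**Step 2: The lower bound in the game.** Suppose that each of these finitely many sequences is given a cover of cost at most $R$ times its optimum. Suppose also that the covers of two sequences agree on their common initial batches. We claim that
$$R\ge x_{h-1}/16.\tag{11}$$

In hindsight, $\lambda_0$ units of the root cover the root. The children of a node of depth $l-1$ are all covered by $B_l\lambda_l^2/\lambda_{l-1}$ units of that node. By (9), this amount is at most $2^{l+1}$, and at most $4/z$ for $l=1$. So the optimum $Q^{(k)}$ of a sequence of depth $k$ satisfies
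$$Q^{(0)}\le\frac1{bz},\qquad Q^{(1)}\le\frac5z,\qquad Q^{(k)}\le2^{k+2}.$$
Since $x_0=b$, $B_1\ge x_1/(2z)$ and $B_k\ge x_k/2$ for $k\ge2$, we obtain
$$\frac{Q^{(k)}}{B_k\cdots B_h}\le\frac{2^{h+3}}{x_k\cdots x_h}\qquad(0\le k\le h).$$

Choose the path by always moving to the child of which the least was bought. The amount bought of its node of depth $k$ is at most $RQ^{(k)}/B_k$, because the sequence could have stopped at that depth.

The path ends in a leaf $s$. Among the vectors presented, only those on the path are positive at $s$. Covering the vector of this leaf therefore requires
$$4^h\xi_h^2=\lambda_h^2\le\sum_{k=0}^h\frac{RQ^{(k)}\lambda_k}{B_k\cdots B_h}\le R\sum_{k=0}^h2^{h+3+k}\xi_{h+1}\le16R\,4^h\xi_{h+1}.$$
By (9), this proves (11).

**Step 3: From sequences to bandit instances.** Add two *markers* and one *good* signal. The good signal has mean $\frac12+\varepsilon$, and all other signals have mean $\frac12$. One marker is used in even segments and the other in odd segments. In segment $j$:

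- action 1 emits the good signal with probability $\pi_j$, and otherwise the marker;
- an action representing a node emits the marker with probability $\frac12$, and otherwise a uniform leaf below the node;
- an action representing a zero vector always emits the marker.

Let $\lambda_{\min}=\min_{k\le h}\lambda_k$. Take $\pi_j=\lambda_{\min}/(2\lambda_k)$ if batch $j$ presents nodes of depth $k$, and $\pi_j=\frac12$ if it presents none.

Action 1 is uniquely optimal, every gap in segment $j$ equals $\varepsilon\pi_j$, and $W=0$. The vectors (2) are those of the sequence multiplied by $t=1/(4\varepsilon\lambda_{\min})$. Note that $y$ covers $(v_i)$ if and only if $ty$ covers $(tv_i)$. So Proposition 1(b) gives $c^*(M)\le25(tQ^{(k)}+N)$ for a sequence of depth $k$.

Take an $\alpha$-competitive algorithm and fix $\varepsilon$. Choose a subsequence of horizons along which $\mathbb E_M[T_i]/L$ converges, to $n_i^M$ say, for all our instances and all suboptimal pairs $i$. The limits are feasible by Step 1 of Appendix B. All instances share $\theta$, so the limits agree on common initial segments.

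By Proposition 1(a), the amounts $(8n_i^M\Delta_i+4)/t$ cover the unscaled sequence. Their cost is at most
$$\frac{8\alpha c^*(M)+8\beta+4N}{t}\le200\,\alpha\,Q^{(k)}+O(\varepsilon).$$
Apply (11) and let $\varepsilon\to0$. Whenever (10) holds, we get
$$\alpha^*\ge x_{h-1}/3200.\tag{12}$$

**Step 4: Choosing the tree.** Let $n,S'\ge1$ be reals and let $g\ge1$ be an integer. We claim that some $h\le g$ and $b,z\ge1$ satisfy
$$x_h\le n,\qquad X\le S',\qquad x_{h-1}\ge\Lambda(n,S',g).$$
Put $\chi_h=(F_{2h+3}-2)/F_{2h+2}$, so that $\chi_1=1$.

If $S'\le n$, take $h=1$, $z=1$ and $b=S'^{1/3}$. Then $x_0=r_1(n,S')$.

If $S'\ge n^{\chi_g}$, take $h=g$, $z=1$ and $b=n^{1/F_{2g+2}}$. Then $x_{h-1}=n^{e_g}$.

Otherwise $n^{\chi_{h-1}}\le S'\le n^{\chi_h}$ for some $2\le h\le g$. Along the curve $x_h=n$, the quantity $X$ moves continuously from $n^{\chi_{h-1}}$ at $b=1$ to $n^{\chi_h}$ at $z=1$. Choose the point where $X=S'$. The identities
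$$F_{2h+2}F_{2h-1}-F_{2h}F_{2h+1}=1=F_{2h}F_{2h-1}-F_{2h-2}F_{2h+1}$$
show, on comparing the exponents of $b$ and of $z$, that
$$x_{h-1}^{2F_{2h+1}-1}=X\,x_h^{2F_{2h-1}-2}.$$
Hence $x_{h-1}=r_h(n,S')$, and the claim follows.

**Step 5: Fitting the tree into the segments.** Let $S\ge4$, and take $S'=S-3\ge S/4$. All exponents of $N$ and $S$ in $\Lambda$ lie in $[0,\frac12]$.

First take $n=K-1$ and $g=\Gamma$. Each depth occupies one batch, so (10) holds. Since $N/n=\Gamma+1$, inequality (12) gives $\alpha^*\ge c\Lambda/\sqrt\Gamma$. This also proves the first claim of the theorem for $\Gamma\le3$.

For $\Gamma\ge4$, take $g=\lfloor\Gamma/4\rfloor$ and $n=(K-1)g\ge N/8$. By (9), $B_k\le n^{2^{k-h}}\le1+2^{k-h}n$. The sum in (10) is therefore at most $h+(h+2n)/(K-1)\le4g\le\Gamma$. So
$$\alpha^*\ge c\,\Lambda(N,S,g)\ge c\min\{\Lambda,N^{e_g}\}.$$
Binet's formula gives $\varphi^{-2}-e_g=\varphi^{-2g-2}/F_{2g+2}\in(0,6^{-g}]$. In particular $e_g\ge e_1=\frac13$.

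If $S\le N$, then $N^{e_g}\ge S^{1/3}\ge\Lambda$. If $\Gamma\ge3\log\log K$, then
$$(e_\Gamma-e_g)\log N\le6^{1-\Gamma/4}\big(\exp(\Gamma/3)+\log(\Gamma+1)\big)\le C,$$
because $6^{1/4}>\exp(1/3)$. Hence $N^{e_g}\ge cN^{e_\Gamma}\ge c\Lambda$.

Finally, if $S\le3$ then $\Lambda\le3^{1/3}$, and it suffices to show $\alpha^*\ge1$. Use two signals of means 0 and 1. Give action 1 mean $\frac12+\varepsilon$ and all other actions mean $\frac12$. Then $W\to\infty$ as $\varepsilon\to0$, so $c^*$ is unbounded by Proposition 1(a). Theorem 1 now gives $\alpha^*\ge1$. ∎

## F. Proof of Remark 1

**Lower bound.** In the instances of Appendix E, each change lowers the probability of the old marker from at least $\frac12$ to zero, for every action. These instances therefore belong to the restricted class. Appendix E uses consistency only on them and on the alternatives in the first half of Proposition 1(a). Those alternatives change only $\theta$, so they also belong to the class. The proof applies unchanged.

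**Upper bound.** After $O(L^2)$ rounds of a segment, Algorithm 1 plays a single action. Let $\ell=\lceil16L/\zeta^2\rceil$. During this final run, compare the signal frequencies of its first $\ell$ rounds with those of its latest $\ell$ rounds. Start the next segment when they differ by more than $\zeta/2$ in some coordinate.

By Hoeffding's inequality, a frequency computed from $\ell$ consecutive plays of one action within a segment errs by $\zeta/4$ or more with probability at most $2T^{-2}$. Take a union bound over windows, actions and signals. With probability $1-O(1/T)$, there is no false alarm and every change is detected within $\ell$ rounds.

On this event, all samples used in steps 1–3 come from the correct segment, and Appendix D applies. The additional expected regret is at most $\Gamma\ell+O(1)$. ∎
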